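\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Analysis of Ratio Estimators for Posterior Expectations\\ in Elliptic Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior expectation is a quotient of two prior expectations. For an elliptic inverse problem, Scheichl, Stuart and Teckentrup showed that estimating this quotient by Monte Carlo, quasi-Monte Carlo or multilevel Monte Carlo sampling has the same order of cost as estimating either of its terms. We give a short proof of their theorem, including the finite element and lattice rule estimates on which it rests. The proof needs no moment bounds for the ratio, no fractional order elliptic regularity and no weighted function spaces. It also reaches the endpoint finite element rate, and gives almost first order convergence of the lattice rule whenever the expansion of the unknown is absolutely summable.
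\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, a prior distribution on the input of a model is conditioned on noisy measurements of its output. The posterior mean of a quantity of interest then has the form $Q/Z$, where $Z$ is the prior mean of the likelihood and $Q$ is the prior mean of the likelihood times the quantity of interest. Any method for computing prior means thus yields a {\em ratio estimator} $\widehat Q/\widehat Z$.

Scheichl, Stuart and Teckentrup \cite{sst17} analysed this estimator for the problem of inferring a diffusion coefficient, using finite elements together with Monte Carlo (MC), quasi-Monte Carlo (QMC) or multilevel Monte Carlo (MLMC) sampling. Their main result \cite[Theorems 5.2, 5.4 and 5.5]{sst17} says that the division changes neither the order of the mean square error nor that of the cost. Its proof combines moment bounds for $\widehat Q/\widehat Z$ in the manner of \cite{dl09}, the $H^{1+s}$ regularity theory of \cite{cst13,tsgu13}, and the theory of lattice rules in weighted spaces \cite{kss12,gknsss15}. Higher order QMC rules for bounded parameters are treated in \cite{dggs16}. The MC ratio estimator is an instance of self-normalised importance sampling, and its sampling error is also covered by \cite[Theorem 2.3]{apss17} and \cite[Theorem 2.2]{djkw24}. These two results allow unbounded weights, and work with moments of order greater than two.

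Here we prove the result of \cite{sst17} directly, from three observations.
\begin{itemize}
\item When $\widehat Z\ge\beta$, the error is at most $|\widehat Q-(Q/Z)\widehat Z|/\beta$, the error of a linear estimator. For uniformly elliptic coefficients this is the only case. For MC with log-normal coefficients, we bound the indicator of $\{\widehat Z<\beta\}$ by an exponential, and the expectation factorises.
\item The likelihood is a Lipschitz function of the observed quantities, so one norm estimate for the finite element error is enough. If the data are smoothed at the scale of the mesh, this estimate follows from the $H^2$ regularity of the Laplacian.
\item The variance of a shifted lattice rule is a sum of squared Fourier coefficients. One integration by parts bounds these for both priors, and no weights have to be optimised.
\end{itemize}
The tools involved are classical, and we indicate their origin where they are used. The simplification lies in seeing that they suffice. Only textbook results are quoted without proof; the specific ones are displayed in \eqref{eq:interp}, \eqref{eq:h2} and \eqref{eq:arith}.

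Section \ref{sec:setup} fixes the setting. Section \ref{sec:fe} bounds the discretisation error and Section \ref{sec:samp} the variances of the prior estimators. The main theorems are stated and proved in Section \ref{sec:mse}, and Section \ref{sec:conc} concludes. Result numbers in \cite{sst17} refer to the arXiv version.

\section{Bayesian Inverse Problems}\label{sec:setup}

\subsection{Parametrisation of the Unknown Input}

Let $D\subset\R^d$, $d\le3$, be a bounded, convex, polygonal or polyhedral domain. Given $m_0,\phi_j\in C(\overline D)$, numbers $\gamma_j\ge0$ and a truncation order $J\in\mathbb N$, set
\[
u(x;\xi)=m_0(x)+\sum_{j=1}^J\gamma_j\xi_j\phi_j(x),\qquad b_j=\gamma_j\|\phi_j\|_{C(\overline D)},
\]
where the $\xi_j$ are i.i.d. There are two models for the diffusion coefficient $k$.
\begin{itemize}
\item {\em Uniform prior:} $\xi_j\sim U[-1,1]$ and $k=u$, where $u$ is bounded below by a positive constant.
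\item {\em Gaussian prior:} $\xi_j\sim N(0,1)$ and $k=k^*+\exp(u)$, where $0\le k^*\in C(\overline D)$.
\end{itemize}
Write $k_{\min}(\xi)=\min_x k(x;\xi)$. We call $k$ {\em uniformly elliptic} if $k_{\min}$ has a positive lower bound that does not depend on $\xi$.

\subsection{Model Elliptic Problem}

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(D)$, and let $V=H^1_0(D)$. For a fixed $f\in H^{-1}(D)$, the forward solution $p=p(\cdot;\xi)\in V$ is defined by
\begin{equation}\label{eq:weak}
(k\nabla p,\nabla v)=\langle f,v\rangle\qquad\text{for all }v\in V.
\end{equation}
Given an observation operator $\cH:V\to\R^m$, data $y\in\R^m$, a noise level $\sigma_\eta>0$ and a quantity of interest $\phi:V\to\R$, put
\[
\theta(v)=\exp\Big(-\frac{|y-\cH(v)|^2}{2\sigma_\eta^2}\Big),\qquad \psi(v)=\theta(v)\phi(v).
\]
The posterior expectation of $\phi(p)$ is
\[
R=Q/Z,\qquad\text{where}\quad Q=\EE[\psi(p)],\quad Z=\EE[\theta(p)].
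\]
Throughout, $C$ denotes constants that are independent of $\xi$, the mesh widths, the sample sizes and the number of levels.

\section{Finite Element Discretisation}\label{sec:fe}

Let $V_h\subset V$ be the continuous piecewise linear functions on a mesh of width $h\le\operatorname{diam}D$ from a shape-regular simplicial family. Let $p_h\in V_h$ satisfy \eqref{eq:weak} for all $v\in V_h$. The following three assumptions are in force from now on.

\medskip\noindent
{\bf Assumption A1.} ({\em Regularity}) For some $t\in(0,1]$, we have $f\in H^{t-1}(D)$ and $\EE\|k\|_{C^t(\overline D)}<\infty$. For $t=1$, the Lipschitz norm is meant.

\medskip\noindent
{\bf Assumption A2.} ({\em Continuity}) There are $r\in[1,\infty]$ and a random variable $\Lambda\in L^r$ such that, for all $h$,
\[
|\phi(p)-\phi(p_h)|+|\cH(p)-\cH(p_h)|\le\Lambda\,\|p-p_h\|_{H^{1-t}(D)} .
\]

\noindent
{\bf Assumption A3.} ({\em Boundedness}) There is a random variable $M\ge1$ with finite moments of all orders such that $|\phi(v)|,|\cH(v)|\le M$ for $v=p$ and for every $v=p_h$. If $k$ is uniformly elliptic, $M$ is a constant.

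\medskip
All three follow from the hypotheses of \cite{sst17}. Assumption A1 is part of those of \cite[Proposition 3.1]{sst17}. Assumption A2 is obtained by integrating the derivative bounds assumed there along the segment from $p$ to $p_h$. Since $\|\nabla p\|,\|\nabla p_h\|\le\|f\|_{H^{-1}(D)}/k_{\min}$, Assumption A3 holds if $\phi$ and $\cH$ grow polynomially. In the uniformly elliptic case it is enough that they are bounded on the corresponding ball.

The coefficient enters our estimates through
\[
K=1+k_{\min}^{-1}+\|k\|_{C^t(\overline D)} .
\]
We have $K\le Ce^{C|\xi|}$, so $K$ has finite moments of all orders. This is evident when $k^*$, $m_0$ and the $\phi_j$ lie in $C^t(\overline D)$. Appendix \ref{sec:app} checks that it follows from A1 alone.

We use two standard facts. The first is the interpolation inequality
\begin{equation}\label{eq:interp}
\|v\|_{H^{1-t}(D)}\le C\|v\|^t\|\nabla v\|^{1-t}\qquad(v\in V).
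\end{equation}
The second combines $H^2$ regularity of the Laplacian on convex domains \cite[Theorem 3.2.1.2]{grisvard} with the error bound for nodal interpolation \cite[Chapter 3]{ciarlet}:
\begin{equation}\label{eq:h2}
\inf_{v_h\in V_h}\|\nabla(w-v_h)\|\le Ch\|\Delta w\|\qquad(w\in V,\ \Delta w\in L^2(D)).
\end{equation}
The next proof splits the data into a smooth part and a small part, as in the $K$-method of real interpolation, and ends with the Aubin--Nitsche argument. Perturbing the coefficient is also a known device in finite element analysis; see, for example, \cite{bdn13}.

\begin{lemma}\label{lem:fe}
Almost surely, $\|p-p_h\|_{H^{1-t}(D)}\le CK^{13}h^{2t}$.
\end{lemma}

\begin{proof}
Let $\cL$ be a linear functional with $|\cL(v)|\le C\|v\|_{H^{1-t}(D)}$, and let $w\in V$ solve $(k\nabla w,\nabla v)=\cL(v)$ for all $v\in V$. Then $\|\nabla w\|\le CK$. We claim that
\begin{equation}\label{eq:approx}
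\inf_{v_h\in V_h}\|\nabla(w-v_h)\|\le CK^5h^t .
\end{equation}
To smooth $k$, set
\[
\tilde k(x)=\min_{x'\in\overline D}\big(k(x')+Kh^{t-1}|x-x'|\big).
\]
Then $\tilde k\ge1/K$ and $|\nabla\tilde k|\le Kh^{t-1}$. Also $0\le k-\tilde k\le Kh^t$, because $\rho^t\le h^t+h^{t-1}\rho$ for $\rho\ge0$. To smooth $\cL$, define $g\in V$ by
\[
(g,v)+h^2(\nabla g,\nabla v)=\cL(v)\qquad\text{for all }v\in V.
\]
With $A^2=\|g\|^2+h^2\|\nabla g\|^2$, the choice $v=g$ and \eqref{eq:interp} give $A^2\le CA^t(A/h)^{1-t}$. Hence $\|g\|\le Ch^{t-1}$ and $h^2\|\nabla g\|\le Ch^t$.

Let $\tilde w\in V$ solve $-\nabla\cdot(\tilde k\nabla\tilde w)=g$. Then
\[
(\tilde k\nabla(w-\tilde w),\nabla v)=((\tilde k-k)\nabla w,\nabla v)+h^2(\nabla g,\nabla v),
\]
and $v=w-\tilde w$ gives $\|\nabla(w-\tilde w)\|\le CK^3h^t$. In particular, $\|\nabla\tilde w\|\le CK^3$. As $\tilde k$ is Lipschitz, we have $-\Delta\tilde w=(g+\nabla\tilde k\cdot\nabla\tilde w)/\tilde k$, and so $\|\Delta\tilde w\|\le CK^5h^{t-1}$. Applying \eqref{eq:h2} to $\tilde w$ proves \eqref{eq:approx}.

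Now let $e=p-p_h$, which we may assume is non-zero. C\'ea's lemma and \eqref{eq:approx} with $\cL=f$ give $\|\nabla e\|\le CK^7h^t$. Next take $\cL(v)=(e,v)_{H^{1-t}(D)}/\|e\|_{H^{1-t}(D)}$. By Galerkin orthogonality,
\[
\|e\|_{H^{1-t}(D)}=(k\nabla w,\nabla e)\le K\|\nabla e\|\inf_{v_h\in V_h}\|\nabla(w-v_h)\|\le CK^{13}h^{2t}.\qedhere
\]
\end{proof}

For the rest of the paper, fix any $s\in(0,t]$, with $s<t$ if $r=1$. In \cite{sst17} the value $s=t$ is available only for $t=1$.

\begin{corollary}\label{cor:fe}
For $F\in\{\theta,\psi\}$ we have $\EE|F(p)-F(p_h)|\le Ch^{2s}$. If $K$ and $\Lambda$ are bounded, then $|F(p)-F(p_h)|\le Ch^{2s}$ almost surely.
\end{corollary}

\begin{proof}
The function $x\mapsto\exp(-|y-x|^2/2\sigma_\eta^2)$ is Lipschitz on $\R^m$ and takes values in $(0,1]$. So A2, A3 and Lemma \ref{lem:fe} give
\[
|F(p)-F(p_h)|\le CM\min\{1,\Lambda K^{13}h^{2t}\}\le CM(\Lambda K^{13})^{s/t}\,h^{2s}.
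\]
The factor in front of $h^{2s}$ is integrable by H\"older's inequality, since $s/t<r$. If $K$ and $\Lambda$ are bounded, then $k$ is uniformly elliptic and this factor is bounded.
\end{proof}

\section{Sampling methods}\label{sec:samp}

For $F\in\{\theta,\psi\}$ write $F_h(\xi)=F(p_h(\cdot;\xi))$, so that $|F_h|\le M$. We consider three unbiased estimators $\widehat F$ of $\EE[F_h]$.

\subsection{Monte Carlo estimators}

With independent prior samples $\xi^{(i)}$, the MC estimator and its variance satisfy
\begin{equation}\label{eq:mc}
\widehat F^{\rm MC}=\frac1N\sum_{i=1}^NF_h(\xi^{(i)}),\qquad \VV[\widehat F^{\rm MC}]\le\frac{\EE[M^2]}{N}.
\end{equation}

\subsection{Multilevel Monte Carlo estimators}

Take mesh widths $h_0>h_1>\dots$ with $1<\kappa_1\le h_{\ell-1}/h_\ell\le\kappa_2$, and let $h=h_L$. Put $Y_0=F_{h_0}$ and $Y_\ell=F_{h_\ell}-F_{h_{\ell-1}}$ for $\ell\ge1$. With independent prior samples $\xi^{(i,\ell)}$, the MLMC estimator \cite{giles08} is
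\[
\widehat F^{\rm ML}=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}Y_\ell(\xi^{(i,\ell)}).
\]
If $K$ and $\Lambda$ are bounded, Corollary \ref{cor:fe} gives
\begin{equation}\label{eq:ml}
|Y_\ell|\le Ch_\ell^{2s}\quad(\ell\ge1),\qquad\text{and hence}\qquad
\VV[\widehat F^{\rm ML}]\le C\Big(\frac1{N_0}+\sum_{\ell=1}^L\frac{h_\ell^{4s}}{N_\ell}\Big).
\end{equation}

\subsection{Quasi-Monte Carlo estimators}

Let $\Psi$ be the distribution function of $\xi_1$ on $I=(-1,1)$ or $I=\R$. For $N\ge2$, let $U_N$ be the set of integers in $\{1,\dots,N-1\}$ coprime to $N$. The randomly shifted lattice rule with generating vector $z\in U_N^J$ is
\[
\widehat F^{\rm QMC}=\frac1N\sum_{i=1}^NF_h\Big(\Psi^{-1}\Big(\operatorname{frac}\Big(\frac{iz}N+\Delta\Big)\Big)\Big).
\]
Here $\Delta$ is uniform on $[0,1]^J$, and $\Psi^{-1}$ and the fractional part act on each component. For $\fu\subseteq\{1,\dots,J\}$ write $\partial_\fu=\prod_{j\in\fu}\partial/\partial\xi_j$. The next assumption is used only for QMC, and is the one made for that purpose in \cite{sst17}.

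\medskip\noindent
{\bf Assumption A4.} ({\em Mixed derivatives}) We have $\sum_{j\ge1}b_j<\infty$, and there are constants $C,c_1$, independent of $h$ and $J$, such that for $F\in\{\theta,\psi\}$ and all $\fu$,
\[
|\partial_\fu F_h|\le\frac{C}{k_{\min}}\,|\fu|!\prod_{j\in\fu}c_1b_j .
\]

We work with the exact variance formula of \cite{ll00} and choose $z$ to make a termwise bound on it small, in the spirit of \cite{lm12}; see also \cite{poh26} for a variance analysis of scrambled nets in this context. The averaging step is the usual one for component-by-component constructions \cite{kuo03}, and the integral in the last step appears in \cite[Remark 1]{pan25}. With $\tau(N)$ the number of divisors of $N$, we recall from \cite[Theorems 315 and 327]{hw} that
\begin{equation}\label{eq:arith}
\tau(N)/|U_N|\le C_\epsilon N^{-1+\epsilon}\qquad\text{for every }\epsilon>0.
\end{equation}

\begin{lemma}\label{lem:qmc}
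Let $k$ be uniformly elliptic, let A4 hold and let $\delta\in(1/2,1]$. For every $N\ge2$, a vector $z$ can be constructed component by component such that
\[
\VV[\widehat F^{\rm QMC}]\le CN^{-1/\delta}
\]
for $F\in\{\theta,\psi\}$ and all $h$. The constant depends only on $\delta$, the data in A4 and the lower bound on $k$.
\end{lemma}

\begin{proof}
Choose $\lambda\in(1/2,\delta)$ and $\alpha\in(0,1)$ with $2\alpha\lambda>1$. Let $a_n$, $n\in\ZZ^J$, be the Fourier coefficients of $F_h\circ\Psi^{-1}$ on $[0,1]^J$. For an integer $q\ne0$, the function
\[
e_q(x)=\int_0^{\Psi(x)}e^{-2\pi\mathrm iqv}\dd v\qquad\text{satisfies}\qquad|e_q|\le\min\{|q|^{-1},\Psi,1-\Psi\}.
\]
So $e_q$ vanishes at both ends of $I$, and $\int_I|e_q|\le c_2|q|^{-\alpha}$ with $c_2=\int_I\min\{\Psi,1-\Psi\}^{1-\alpha}<\infty$. Let $\fu=\{j:n_j\ne0\}$. Integrating by parts in the variables $\xi_j$, $j\in\fu$, and using A4, we get
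\[
|a_n|=\Big|\int_{I^J}\partial_\fu F_h\prod_{j\in\fu}e_{n_j}(\xi_j)\prod_{j\notin\fu}\Psi'(\xi_j)\dd\xi\Big|\le C\omega_n,
\qquad \omega_n:=|\fu|!\prod_{j\in\fu}\frac{c_1c_2b_j}{|n_j|^\alpha}.
\]
As a function of $\Delta$, the estimator has $n$th Fourier coefficient $a_n$ if $N\mid n\cdot z$, and $0$ otherwise. Let $B_j$ be the set of $n$ whose last non-zero entry is $n_j$. By Parseval's identity,
\[
\VV[\widehat F^{\rm QMC}]\le C\sum_{j=1}^JT_j,\qquad T_j=\sum_{n\in B_j,\ N\mid n\cdot z}\omega_n^2 .
\]

The sum $T_j$ depends only on $z_1,\dots,z_j$. For $j=1,\dots,J$ in turn, choose $z_j\in U_N$ to minimise it. For a given $n\in B_j$, at most $\gcd(n_j,N)$ values of $z_j$ satisfy $N\mid n\cdot z$. Since $x\mapsto x^\lambda$ is subadditive and a minimum is at most a mean,
\[
T_j^\lambda\le\frac1{|U_N|}\sum_{n\in B_j}\gcd(n_j,N)\,\omega_n^{2\lambda}\le\frac{\tau(N)}{|U_N|}\sum_{n\in B_j}\omega_n^{2\lambda}.
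\]
The second inequality holds because, for each divisor $q$ of $N$, the terms with $q\mid n_j$ make up the fraction $q^{-2\alpha\lambda}\le1/q$ of the last sum. Summing over $j$ gives
\[
\VV[\widehat F^{\rm QMC}]^\lambda\le C\,\frac{\tau(N)}{|U_N|}\sum_{n}\omega_n^{2\lambda}.
\]
By \eqref{eq:arith} and $\lambda<\delta$, it remains to bound the sum on the right. With $c=c_1c_2(2\zeta(2\alpha\lambda))^{1/(2\lambda)}$, and since $2\lambda>1$,
\[
\sum_n\omega_n^{2\lambda}=\sum_\fu\Big(|\fu|!\prod_{j\in\fu}cb_j\Big)^{2\lambda}
\le\Big(\sum_\fu|\fu|!\prod_{j\in\fu}cb_j\Big)^{2\lambda}
=\Big(\int_0^\infty e^{-x}\prod_{j=1}^J(1+cb_jx)\dd x\Big)^{2\lambda}.
\]
Choose $j_0$ with $\sum_{j>j_0}cb_j\le1/2$. The last product is at most $e^{x/2}\prod_{j\le j_0}(1+cb_jx)$, so the integral is bounded uniformly in $J$.
\end{proof}

In \cite{kss12,gknsss15,sst17}, the full range $\delta>1/2$ is obtained under the stronger condition $\sum_jb_j^{2/3}<\infty$.

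\section{Mean Square Error and Computational Complexity}\label{sec:mse}

Let $\widehat Q=\widehat\psi$ and $\widehat Z=\widehat\theta$ be estimators of one of the three types, and let $\widehat R=\widehat Q/\widehat Z$. We have
\[
\widehat R-R=\frac{(\widehat Q-Q)-R(\widehat Z-Z)}{\widehat Z}.
\]
By Corollary \ref{cor:fe}, the biases of $\widehat Q$ and $\widehat Z$ are at most $Ch^{2s}$. Hence, for every $\beta>0$,
\begin{equation}\label{eq:good}
\EE\big[(\widehat R-R)^2\,\mathbf 1_{\{\widehat Z\ge\beta\}}\big]\le C\beta^{-2}\big(\VV[\widehat Q]+\VV[\widehat Z]+h^{4s}\big).
\end{equation}
To deal with the event $\{\widehat Z<\beta\}$, we use that by A3, for all $h$,
\[
\theta(p_h)\ge\theta_*:=\exp\Big(-\frac{(|y|+M)^2}{2\sigma_\eta^2}\Big)>0 .
\]

\subsection{Uniformly elliptic case}

Here the numerator and the denominator may use the same samples or different ones.

\begin{theorem}\label{thm:unif}
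Let A1--A3 hold and let $k$ be uniformly elliptic.
\begin{enumerate}
\item[(i)] We have $\EE[(\widehat R^{\rm MC}-R)^2]\le C(N^{-1}+h^{4s})$.
\item[(ii)] If A4 holds and $\delta\in(1/2,1]$, the rule of Lemma \ref{lem:qmc} gives $\EE[(\widehat R^{\rm QMC}-R)^2]\le C(N^{-1/\delta}+h^{4s})$.
\item[(iii)] If $K$ and $\Lambda$ are bounded and $h_0$ is sufficiently small, then
\[
\EE[(\widehat R^{\rm ML}-R)^2]\le C\Big(\frac1{N_0}+\sum_{\ell=1}^L\frac{h_\ell^{4s}}{N_\ell}+h_L^{4s}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this case $\theta_*$ is a constant. For MC and QMC we have $\widehat Z\ge\theta_*$. For MLMC, \eqref{eq:ml} gives
\[
\widehat Z\ge\theta_*-C\sum_{\ell\ge1}h_\ell^{2s}\ge\theta_*-Ch_0^{2s}\ge\theta_*/2
\]
when $h_0$ is small. Now apply \eqref{eq:good} with $\beta=\theta_*/2$, and insert \eqref{eq:mc}, Lemma \ref{lem:qmc} or \eqref{eq:ml}.
\end{proof}

These lower bounds on $\widehat Z$ are the ones used in \cite{sst17}, and the extra hypotheses in (iii) are also required there, as the case $r=\infty$. For fixed $h_0$, the term $1/N_0$ may be written as $h_0^{4s}/N_0$, which is the form given there. The proof of (ii) applies equally to any other generating vector that satisfies the variance bound.

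\subsection{Non-uniformly elliptic case}

Now $\widehat Z$ may be arbitrarily small and $\phi(p_h)$ may be unbounded. As in \cite{sst17}, we consider MC with common samples.

\begin{theorem}\label{thm:nonunif}
Let A1--A3 hold, and let $\widehat Q^{\rm MC}$ and $\widehat Z^{\rm MC}$ use the same $N\ge1$ samples. Then
\[
\EE[(\widehat R^{\rm MC}-R)^2]\le C(N^{-1}+h^{4s}).
\]
\end{theorem}

\begin{proof}
Define $\beta>0$ by $\EE[e^{-\theta_*}]=e^{-2\beta}$. It depends on neither $h$ nor $N$. Put $W=(M+|R|)^2$. The ratio $\widehat R$ is a convex combination of the sampled values of $\phi(p_h)$, so $(\widehat R-R)^2\le\sum_iW(\xi^{(i)})$. Since $\mathbf 1_{\{\widehat Z<\beta\}}\le e^{N\beta-N\widehat Z}$, it follows that
\[
(\widehat R-R)^2\,\mathbf 1_{\{\widehat Z<\beta\}}\le e^{N\beta}\sum_{i=1}^NW(\xi^{(i)})\prod_{j\ne i}e^{-\theta_*(\xi^{(j)})}.
\]
By independence, the right hand side has expectation $Ne^{-\beta(N-2)}\,\EE[W]\le C/N$. Add \eqref{eq:good} and use \eqref{eq:mc}.
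\end{proof}

\begin{remark}
The convexity bound is familiar from \cite{dl09,sst17}, and the exponential bound is Chernoff's. Using them together avoids H\"older's inequality, which is why this step needs only second moments. In \cite[Lemma 5.3]{sst17}, the moments of $\widehat R$ are instead bounded through $N^{1/\tilde r}\|\phi(p_h)\|_{L^{\tilde r}}$ with $\tilde r\ge\ln N$. That quantity is not bounded in $N$ when $\phi(p_h)$ is unbounded, so the argument above also repairs this point.
\end{remark}

\subsection{Computational $\varepsilon$-cost}

Fix a mesh hierarchy $(h_\ell)_{\ell\ge0}$ as in Section \ref{sec:samp}. Constants may now depend on $h_0$. The allocation of samples to levels is the standard one \cite{giles08,cgst11}.

\begin{theorem}\label{thm:cost}
Suppose that one sample of $\theta(p_h)$ and $\psi(p_h)$ costs at most $Ch^{-\gamma}$, where $\gamma>0$. In each case covered by Theorem \ref{thm:unif} or \ref{thm:nonunif}, and for every $\varepsilon\in(0,e^{-1})$, the finest mesh and the sample sizes can be chosen so that $\EE[(\widehat R-R)^2]\le\varepsilon^2$, at a cost
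\[
\mathcal C_{\rm MC}\le C\varepsilon^{-2-\gamma/(2s)},\qquad
\mathcal C_{\rm QMC}\le C\varepsilon^{-2\delta-\gamma/(2s)},\qquad
\mathcal C_{\rm ML}\le C\begin{cases}\varepsilon^{-2},&s>\gamma/4,\\ \varepsilon^{-2}(\log\varepsilon)^2,&s=\gamma/4,\\ \varepsilon^{-\gamma/(2s)},&s<\gamma/4.\end{cases}
\]
\end{theorem}

\begin{proof}
After rescaling $\varepsilon$, it is enough to reach a mean square error of $C\varepsilon^2$. Let $L$ be the least index with $h_L^{2s}\le\varepsilon$, and take $h=h_L$. Then $h^{-1}\le C\varepsilon^{-1/(2s)}$ and $L\le C|\log\varepsilon|$. For MC take $N=\lceil\varepsilon^{-2}\rceil$, and for QMC take $N=\lceil\varepsilon^{-2\delta}\rceil$. In both cases the cost is at most $CNh^{-\gamma}$. For MLMC put
\[
S=\sum_{\ell=0}^Lh_\ell^{2s-\gamma/2},\qquad N_\ell=\big\lceil\varepsilon^{-2}S\,h_\ell^{2s+\gamma/2}\big\rceil .
\]
Then $\sum_{\ell=0}^L h_\ell^{4s}/N_\ell\le\varepsilon^2$, and the cost is at most $C\sum_\ell N_\ell h_\ell^{-\gamma}\le C(\varepsilon^{-2}S^2+\varepsilon^{-\gamma/(2s)})$. In the three cases, $S$ is bounded by $C$, $C|\log\varepsilon|$ and $C\varepsilon^{1-\gamma/(4s)}$, respectively.
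\end{proof}

In the statement of \cite[Theorem 5.5]{sst17}, the conditions $s>\gamma/4$ and $s<\gamma/4$ are interchanged. This is a misprint: for $s<\gamma/4$, the cost $\varepsilon^{-\gamma/(2s)}$ of a single solve on the finest mesh already exceeds $\varepsilon^{-2}$.

\section{Conclusions and further work}\label{sec:conc}

The error and cost bounds of \cite{sst17} follow from the variances and biases of the prior estimators through the single inequality \eqref{eq:good}. The event that it leaves out is empty for uniformly elliptic coefficients, and contributes an exponentially small term for MC in general. The variances and biases can in turn be estimated directly, with some gain in the admissible exponents $s$ and $\delta$.

The restrictions of \cite{sst17} on the other two methods remain. We have not treated QMC without uniform ellipticity, or MLMC with unbounded coefficients. In the latter case the denominator can change sign, so the ratio is no longer a convex combination of sampled values, and the proof of Theorem \ref{thm:nonunif} does not apply.

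\appendix
\section{Moments of $K$ under Assumption A1}\label{sec:app}

We show that $K\le Ce^{C|\xi|}$ without assuming that $k^*$, $m_0$ and the $\phi_j$ are separately H\"older continuous. Only the H\"older seminorm needs an argument. Fix $x\ne x'$ and let $G(\xi)=(k(x;\xi)-k(x';\xi))/|x-x'|^t$. As a function of $\xi_j$, it solves
\[
\partial_j(\partial_j-a)(\partial_j-a')G=0 .
\]
Here $a=\gamma_j\phi_j(x)$ and $a'=\gamma_j\phi_j(x')$ for the Gaussian prior, and $a=a'=0$ for the uniform prior. Since $|a|,|a'|\le b_j$, compactness shows that the initial data at $\xi_j=0$ are bounded by $C\int_0^1|G|\dd\xi_j$, uniformly in $x,x'$. Gronwall's inequality then gives $|G|\le Ce^{C|\xi_j|}\int_0^1|G|\dd\xi_j$. Applying this in each of the $J$ variables, and using that the prior density is bounded below on $[0,1]^J$, we obtain
\[
|G(\xi)|\le Ce^{C|\xi|}\int_{[0,1]^J}|G|\le Ce^{C|\xi|}\,\EE\|k\|_{C^t(\overline D)} .
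\]
The claim follows on taking the supremum over $x,x'$.

\end{document}
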